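# The price of an unknown variance in minimax nonparametric regression

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We observe

$$Y_i=g(t_i)+\sigma z_i,\qquad i=1,\dots,n,$$

where the design points $t_i$ are arbitrary, the $z_i$ are independent standard normal variables, and $g$ lies in a known class $W$. Write $y=(Y_1,\dots,Y_n)^T$, $\theta=(g(t_1),\dots,g(t_n))^T$ and $s=\sigma^2$. Let $K\subset\mathbf R^n$ be the set of values of $\theta$ as $g$ ranges over $W$. Estimators of $\theta$ and $s$ are judged by

$$J(\hat\theta,s)=n^{-1}\sup_{\theta\in K}E|\hat\theta-\theta|^2,\qquad M(\hat s,s)=\sup_{\theta\in K}E(\hat s-s)^2 .$$

Let $J_0(s)$ be the infimum of $J(\hat\theta,s)$ over all estimators, that is, the minimax risk when the variance is known.

For $W_C=\{g:\int_0^1|g''|^2\le C\}$, Speckman [16] minimized $J$ among linear estimators, and Buckley, Eagleson and Silverman [5] minimized $M$ in a class of quadratic estimators. Fujioka [9] wrote both solutions explicitly in terms of $C/\sigma^2$ and the eigenvalues of Demmler and Reinsch [7]. Each solution thus requires the quantity that the second one is meant to estimate. One cannot always estimate $\sigma^2$ first, since a rough function with little noise may be indistinguishable from a smooth function with much noise. We ask how much minimax accuracy is lost for this reason.

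The question has mostly been studied one class at a time. For Sobolev classes and fixed variance there is no asymptotic loss (see Efromovich and Pinsker [8]). Procedures that do not use the variance are also known for model selection [2] and sparse regression [3]. The closest general result is that of Neykov [13], who attained the minimax risk up to a constant factor on every bounded convex set, without using $\sigma$.

Section 2 gives the sharp factor. Call $K$ *star-shaped* if it contains a point which is joined to each of its other points by a segment in $K$. Examples are convex sets, $\ell_p$ and Besov bodies with any $p>0$, sparse vectors and matrices of bounded rank. Put

$$q(s)=\frac{J_0(s)}{s}\in[0,1],\qquad U(s)=\frac{J_0(s)}{\max\{q(s),1-q(s)\}}\le 2J_0(s).$$

We show that for every star-shaped $K$ a single estimator has risk at most $(1+o(1))U(s)$ for all $s>0$. The $o(1)$ term tends to zero as $n\to\infty$, uniformly in $K$ and $s$. Hence an unknown variance costs asymptotically at most a factor 2, and it costs nothing where $q(s)\to0$. In particular, every exact asymptotic minimax constant for this loss over a star-shaped class with $J_0=o(\sigma^2)$ remains valid when $\sigma$ is unknown.

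Section 3 shows, for the same sets, that $U(s)$ also bounds the error in estimating $\sigma^2$, up to a term of order $\sigma^2(\log n/n)^{1/2}$. The results of these two sections assert the existence of estimators and do not give algorithms.

Section 4 treats ellipsoids with an unconstrained direction and no dominant eigenvalue. There we find the exact asymptotic price relative to Speckman's risk, and attain it by an explicit estimator. It follows that the factor 2 cannot be lowered. For $W_C$ and equally spaced points the price tends to $1.4277\ldots$.

## 2. Estimating $g$ when $\sigma^2$ is unknown

**THEOREM 1.** *For every $\epsilon>0$ there is $n_0$, depending only on $\epsilon$, with the following property. If $n\ge n_0$ and $K\subset\mathbf R^n$ is star-shaped, then some estimator $\hat\theta$, depending on $K$ but not on $s$, satisfies*

$$J(\hat\theta,s)\le(1+\epsilon)U(s)\le2(1+\epsilon)J_0(s)\qquad\text{for all }s>0 .$$

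Put $R(s)=nJ_0(s)$. This function is nondecreasing, since noise can be added to the data. Let $\Psi(p)=p/(1-p)$ for $0\le p\le1/2$ and $\Psi(p)=1$ for $p\ge1/2$, so that $U(s)=s\Psi(q(s))$. The function $\Psi$ is nondecreasing and 4-Lipschitz, and $\min(p,1)\le\Psi(p)\le2p$.

Let $\varphi_v$ be the density of $N(0,vI_n)$. For a random vector $X$ write $\|X\|^2=E|X|^2$ and $X_t=X+\sqrt t\,\zeta$, where $\zeta$ is an independent standard normal vector. We use three known facts.

**(A)** The Bayes rule for a prior $\pi$ at variance $v$ is $m_{\pi,v}(x)=x+v\nabla\log(\pi*\varphi_v)(x)$ (Brown [4]).

**(B)** If $\psi_t$ is the gradient of the log density of $X_t$, evaluated at $X_t$, then $n/\|\psi_{t+d}\|^2\ge n/\|\psi_t\|^2+d$ for $t>0$, $d\ge0$ (Stam [17]; see also [6]).

**(C)** For densities $f,p$ with finite second moments, put $f_t=f*\varphi_t$ and $p_t=p*\varphi_t$. The relative form of de Bruijn's identity (see Verdú [18]) gives

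$$\int_0^\infty\!\!\int f_t\,|\nabla\log(f_t/p_t)|^2\,dx\,dt\le2\int f\log(f/p).$$

The idea of the proof is as follows. Suppose that the law of $y$, with Fisher information $I$, arises both from one prior at variance $s$ and from another at variance $s-d$. By (A), the Bayes rule of the second model has risk $ns-s^2I+d^2I$ in the first. The second prior can also be used at variance $s$, so (B) gives $R(s)\ge ns-s^2nI/(n+dI)$. Together these bound the risk by $nU(s)$. The lemmas below extend this calculation to models which overlap only on an event of small probability.

Fix $0<\epsilon\le1/10$. It suffices to obtain the factor $1+O(\epsilon)$, with an absolute implied constant. The letter $c$ denotes constants depending only on $\epsilon$, and $n$ is large in terms of $\epsilon$ only. In Lemmas 1–5, $K$ is any nonempty set.

**LEMMA 1.** *Let $\tau$ denote either $\theta$ or $\sigma^2$, and let $H$ be a finite function. Suppose that for every finitely supported prior on $K\times(0,\infty)$ some randomized estimator $\delta$ has $E|\delta-\tau|^2\le EH(\sigma^2)$. Then some nonrandomized estimator has $E_{\theta,s}|\delta-\tau|^2\le H(s)$ for all $\theta\in K$ and $s>0$.*

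PROOF. Randomization can be removed by Jensen's inequality. Fix one distribution $P_0$ of the model. For $\theta\in K$ and $s,\eta>0$, consider the set of $\delta\in L^2(P_0)$ whose risk at $(\theta,s)$ is at most $H(s)+\eta$. These sets are convex. They are closed by Fatou's lemma, since the distributions are mutually equivalent. Those corresponding to $P_0$ are bounded, hence weakly compact. By the minimax theorem for finite parameter sets, any finitely many of them intersect. Hence they all intersect. ∎

The next lemma combines sample cloning and aggregation (Nemirovski [12]) with a blowing-up argument in the manner of [1].

**LEMMA 2.** *For known variance $v$ there is a randomized estimator $T_v$ such that, for every $\theta\in K$, with probability at least $1-n^{-40}$,*

$$|T_v-\theta|^2\le(1+\epsilon)^2R((1+\epsilon)^2v)+cv\log n .$$

PROOF. The vectors $y^{(1)}=y+\sqrt{\epsilon v}\,\zeta$ and $y^{(2)}=y-\sqrt{v/\epsilon}\,\zeta$ are independent, with mean $\theta$ and variances $v_1=(1+\epsilon)v$ and $(1+1/\epsilon)v$. Take $\delta$ with maximal risk at most $R'=R((1+\epsilon)v_1)+v$ at variance $(1+\epsilon)v_1$. Call a point $u$ good if $|u-\theta|^2\le(1+\epsilon)R'$. Let $f(x)$ be the probability that $\delta(x+\sqrt{\epsilon v_1}\,\zeta')$ is good, where $\zeta'$ is standard normal.

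Markov's inequality gives $Ef(y^{(1)})\ge\epsilon/2$, so $P\{f(y^{(1)})\ge\epsilon/4\}\ge\epsilon/4$. By Gaussian concentration, $y^{(1)}$ is within $c\sqrt{v\log n}$ of the set $\{f\ge\epsilon/4\}$, except with probability $n^{-41}$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives

$$f(x')\ge\Phi\bigl(\Phi^{-1}(f(x))-|x-x'|/\sqrt{\epsilon v_1}\bigr).$$

Thus $f(y^{(1)})\ge n^{-k}$ outside the exceptional event, where $k$ depends only on $\epsilon$.

Form $\lceil n^{k+1}\rceil$ points $u_i=\delta(y^{(1)}+\sqrt{\epsilon v_1}\,\zeta_i)$ with independent standard normal $\zeta_i$. Except with further probability $e^{-n}$, one of them is good; call the first such point $u_*$. Let $T_v$ be a point of the list nearest to $y^{(2)}$. The list is independent of $y^{(2)}$. So, except with probability $n^{-41}$, we have $\langle y^{(2)}-\theta,u_i-u_*\rangle\le c\sqrt{v\log n}\,|u_i-u_*|$ for all $i$. Then

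$$|T_v-\theta|^2-|u_*-\theta|^2\le2c\sqrt{v\log n}\,\bigl(|T_v-\theta|+|u_*-\theta|\bigr).$$

Hence $|T_v-\theta|\le|u_*-\theta|+2c\sqrt{v\log n}$, and squaring gives the result. ∎

Say that a random pair $(\theta,X)$ is *$v$-dominated*, with prior $\pi$, if $\pi$ is a finitely supported probability on $K$ and the law of the pair is at most

$$n^{16}\,\pi(d\theta)\,\varphi_v(x-\theta)\,dx .$$

In that case $(\theta,X_t)$ is $(v+t)$-dominated.

**LEMMA 3.** *If $(\theta,X)$ is $v$-dominated with prior $\pi$, then*

$$\bigl|\,\|X-\theta\|^2-nv\bigr|\le cv\sqrt{n\log n},\tag{2.1}$$

$$\|\theta-E(\theta\mid X)\|^2\le(1+\epsilon)^2R((1+\epsilon)^2v)+cv\log n,\tag{2.2}$$

$$\int_0^\infty\Bigl\|\psi_t-\frac{m_t-X_t}{v+t}\Bigr\|^2dt\le32\log n .\tag{2.3}$$

*In (2.3), $\psi_t$ is as in (B), and one may take either $m_t=E(\theta\mid X_t)$ or $m_t=m_{\pi,v+t}(X_t)$.*

PROOF. Inequality (2.1) follows from domination and the chi-square tail bounds [11].

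For (2.2), project $T_v(X)$ onto the ball of radius $\sqrt{2nv}$ about $X$. If $\theta$ is in this ball, the error does not increase. In every case the error is at most $\sqrt{2nv}+|X-\theta|$. By domination and the Cauchy–Schwarz inequality, the events where $\theta$ is outside the ball or Lemma 2 fails contribute $O(n^{16}\cdot nv\cdot n^{-20})$. The conditional mean does at least as well as this estimator.

The relative entropy of the law of $(\theta,X)$ with respect to $\pi(d\theta)\varphi_v(x-\theta)dx$ is at most $16\log n$. By the chain rule, the same bound holds for the marginal law of $X$, and on average for the conditional law of $X$ given $\theta$. Applying (C) and (A) to the marginal law gives (2.3) for $m_{\pi,v+t}$. Applying (C) to the conditional laws gives

$$\int_0^\infty\Bigl\|\nabla\log f_t(X_t\mid\theta)-\frac{\theta-X_t}{v+t}\Bigr\|^2dt\le32\log n .$$

Now take conditional expectations given $X_t$, using $E\{\nabla\log f_t(X_t\mid\theta)\mid X_t\}=\psi_t$. ∎

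Define the smoothed Bayes rule

$$D^0_{\pi,v}(y)=\frac1{\epsilon v}\int_0^{\epsilon v}E_\zeta\,m_{\pi,v+t}(y+\sqrt t\,\zeta)\,dt,$$

and let $D_{\pi,v}(y)$ be its projection onto the ball of radius $2\sqrt{nv}$ about $y$. Put $\bar U(s)=s\Psi\bigl(R((1+\epsilon)^3s)/(ns)\bigr)$ and

$$b(s)=(1+c_0\epsilon)\bar U(s)+cs\sqrt{\log n/n},\qquad B(s)=(1+c_0\epsilon)n\bar U(s)+cs\log n .$$

The absolute constant $c_0$ and the constant $c$ are taken large enough for the next lemma.

**LEMMA 4.** *Let $\theta,\theta',y$ be jointly distributed and let $0\le d\le s$. Suppose that both $(\theta,y)$ and $(\theta',y_d)$ are $s$-dominated. Then $d+s/n\le b(s)$. Moreover $\|\tilde\theta-\theta\|^2\le B(s)$ in each of the following cases:*

(i) *$s-d\le\epsilon^2s$, and $\tilde\theta$ is any random vector with $|\tilde\theta-y|\le2\epsilon\sqrt{ns}$;*

(ii) *$s'=s-d\ge\epsilon^2s$, the pair $(\theta',y)$ is $s'$-dominated with prior $\pi'$, and $\tilde\theta=D_{\pi',s'}(y)$.*

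PROOF. For $0<t<\epsilon s$ put $u=s+t$, $m=E(\theta\mid y_t)$ and $m'=E(\theta'\mid y_{t+d})$. With $\psi_t$ the score of $y_t$, set

$$\alpha=\frac{\|\theta-m\|^2}{nu},\quad\alpha'=\frac{\|\theta'-m'\|^2}{nu},\quad j=\frac un\|\psi_t\|^2,\quad j'=\frac un\|\psi_{t+d}\|^2,\quad x=\frac du\le1 .$$

Let $e_1=\|m-y_t-u\psi_t\|$ and $e_2=\|m'-y_{t+d}-u\psi_{t+d}\|$. In case (ii) put $\delta_t=m_{\pi',s'+t}(y_t)$ and $e_3=\|\delta_t-y_t-(u-d)\psi_t\|$. Otherwise put $e_3=0$. Define

$$h=h(t)=\frac{e_1+e_2+e_3}{\sqrt{nu}}+c\sqrt{\frac{\log n}{n}} .$$

We average over $t\in(0,\epsilon s')$ in case (ii), and over $t\in(0,\epsilon s)$ otherwise. The interval has length at least $\epsilon^3s$, so by (2.3) the average of $h^2$ is at most $c\log n/n$.

Pythagoras' theorem, (2.1) and (B) give

$$|\sqrt{\alpha+j}-1|\le h,\qquad|\sqrt{\alpha'+j'}-1|\le h,\qquad x\le1/j'-1/j .$$

By (2.2),

$$\alpha,\alpha'\le p:=(1+\epsilon)^2\frac{R((1+\epsilon)^3s)}{ns}+\frac{c\log n}{n}.$$

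We claim that

$$x\le\Psi(p)+20h,\qquad\sqrt{\alpha+x^2j}\le\sqrt{\Psi(p)}+20h .\tag{2.4}$$

If $p>1/2$ or $h>1/8$, this follows from $x\le1$ and $\sqrt{\alpha+j}\le1+h$. Otherwise $j'\ge1-p-2h\ge1/4$, whence $1/j'\le1/(1-p)+16h$. Also $1/j\ge2-j\ge1+\alpha-3h$. Therefore

$$x\le\Psi(p)-\alpha+19h,\qquad x\sqrt j\le x+h\le\Psi(p)-\alpha+20h .$$

Since $0\le\Psi(p)-\alpha\le1$, we have $\alpha+(\Psi(p)-\alpha)^2\le\Psi(p)$, and (2.4) follows.

The properties of $\Psi$ give $u\Psi(p)\le(1+O(\epsilon))\bar U(s)+cs\log n/n$. Averaging the first inequality of (2.4) yields

$$d\le(1+O(\epsilon))\bar U(s)+cs\sqrt{\log n/n},$$

which proves the first assertion. In case (i) it also gives $s\le(1+O(\epsilon))\bar U(s)$, while (2.1) gives $\|\tilde\theta-\theta\|\le(1+3\epsilon)\sqrt{ns}$. This settles (i).

In case (ii), $\delta_t$ is a function of $y_t$, and $\|\delta_t-m\|\le d\|\psi_t\|+e_1+e_3$. Thus

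$$\|\delta_t-\theta\|\le\sqrt{nu}\,\bigl(\sqrt{\alpha+x^2j}+h\bigr)\le\sqrt{nu}\,\bigl(\sqrt{\Psi(p)}+21h\bigr).$$

Averaging and Jensen's inequality give the required bound for $D^0_{\pi',s'}(y)$.

It remains to account for the projection. In the exact model with prior $\pi'$ and variance $s'$, the vector $D^0_{\pi',s'}(y)-y$ is an average of iterated conditional expectations of $\theta'-y_t$. Jensen's inequality and domination therefore give, for standard normal $z$,

$$\|D_{\pi',s'}(y)-D^0_{\pi',s'}(y)\|^2\le n^{16}s'\,E\bigl(\sqrt{1+\epsilon}\,|z|-2\sqrt n\bigr)_+^2\le s' .\qquad∎$$

We now select a variance from the extreme lower end of its posterior distribution.

**LEMMA 5.** *Let $(\theta,\sigma^2)$ have a finitely supported prior on $K\times(0,\infty)$. Let $S$ be the least integer power of $1+1/n$ which is at least $\sigma^2$. There are randomized estimators $S'$ and $\tilde\theta$, with $S'$ in the support of $S$ and $|\tilde\theta-y|\le2\sqrt{nS'}$, such that the event*

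$$G=\{0\le S-S'\le b(S),\ |\tilde\theta-\theta|^2\le B(S)\}$$

*satisfies*

$$E[w(S\vee S');G^c]\le n^{-2}Ew(S)\tag{2.5}$$

*for every positive nondecreasing $w$ such that $w(s)/s^2$ is nonincreasing.*

PROOF. Let $\mu_s=P(S=s)$, and let $\pi_s$ be the law of $\theta$ given $S=s$. Since $\varphi_{\sigma^2}\le2\varphi_S$,

$$P(S=s,\ d\theta,\ dy)\le2\mu_s\,\pi_s(d\theta)\,\varphi_s(y-\theta)\,dy .\tag{2.6}$$

Let $s_0(y)$ be the least $s$ with $P(S\le s\mid y)\ge n^{-3}$. Given $y$, draw $(\theta',S')$ independently from the posterior law of $(\theta,S)$ conditioned on $S\le s_0(y)$. Then $(\theta',S',y)$ satisfies (2.6) with $2n^3$ in place of 2. Put $\tilde\theta=D_{\pi_{S'},S'}(y)$. We divide $G^c$ into four parts.

(a) *$S<S'$.* Given $y$, this has probability at most $n^{-3}$, while $S\ge s_0(y)\ge S'$ has probability at least $1/2$. The contribution to (2.5) is at most $2n^{-3}Ew(S)$.

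(b) *$n^{-3}S\le S'\le S$.* For each pair of values in this range we claim that

$$P(G^c,\ S=s,\ S'=s')\le n^{-12}(\mu_s+\mu_{s'}).$$

If not, condition on this event. By (2.6) and its analogue, $(\theta,y)$ becomes $s$-dominated, and $(\theta',y)$ becomes $s'$-dominated with prior $\pi_{s'}$. Lemma 4 with $d=s-s'$ gives $s-s'\le b(s)$ and $\|\tilde\theta-\theta\|^2\le B(s)$ under the conditional law. This is impossible, because $G$ fails almost surely under that law.

Each value belongs to at most $n^2$ such pairs, and $w(s)\le n^6w(s')$. The contribution is therefore at most $2n^{-4}Ew(S)$.

(c) *$S'<n^{-3}S$ and $|y-\theta'|^2\le S/n$.* Suppose that the part of this event in $G^c\cap\{S=s\}$ has probability greater than $n^{-12}\mu_s$, and condition on it. Then $(\theta,y)$ is $s$-dominated. For $d=s(1-1/n)$ we have

$$\varphi_d(x-y)\le(s/d)^{n/2}\exp\Bigl\{\frac{|y-\theta'|^2}{2(s-d)}\Bigr\}\varphi_s(x-\theta')\le4\varphi_s(x-\theta'),$$

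so $(\theta',y_d)$ is also $s$-dominated. Lemma 4, case (i), gives $s\le b(s)$ and $\|\tilde\theta-\theta\|^2\le B(s)$, again a contradiction. The contribution is at most $n^{-12}Ew(S)$.

(d) *$S'<n^{-3}S$ and $|y-\theta'|^2>S/n$.* Here $\chi=|y-\theta'|^2/S'$ exceeds $n^2$, and $w(S)\le(n\chi)^2w(S')$. The contribution is at most $2n^5E[|z|^4;|z|^2>n^2]\,Ew(S)$.

Adding the four bounds proves (2.5). ∎

The remaining task is to remove the term $cs\log n$ from $B(s)$.

PROOF OF THEOREM 1. We may assume that $K$ is star-shaped about 0 and has diameter $\Delta\in(0,\infty]$. Since $aK\subset K$ for $0<a<1$, scaling shows that $R(s)/s$ is nonincreasing. Put $w(s)=\min(s,\Delta^2)$. The set $K$ contains two points at distance $\sqrt{w(s)}/3$, and the uniform prior on them shows that $w(s)=O(R(s))$.

By Lemma 1 it suffices to find, for each finitely supported prior, a randomized estimator with

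$$E|\hat\theta-\theta|^2\le(1+O(\epsilon))\,nEU(\sigma^2).\tag{2.7}$$

Use the notation of Lemma 5. Monotonicity of $R(s)/s$ gives

$$\bar U(S)\le(1+O(\epsilon))U(\sigma^2).\tag{2.8}$$

Terms of size $o(1)Ew(S)$ are negligible in (2.7). All $o(1)$ terms below are uniform in $K$ and in the prior.

*The estimator.* Let $\check\theta$ be the projection of $\tilde\theta$ onto the closed convex hull of $K$. Put $\kappa=n^{-1/6}$, and let $\beta$ be an independent uniform variable on $(0,1)$. Round $S$ and $S'$ up to the grid $\exp\{\kappa(\mathbf Z+\beta)\}$, obtaining $V$ and $V'$. Given $\beta$, let $\pi^v$ be the law of $\theta$ given $V=v$. Call $v$ *simple* if $R(v)\le v\log^2n$, and put $\rho(v)^2=w(v)\log^3n$.

If $V'$ is not simple, set $\hat\theta=\check\theta$. If $V'=v$ is simple, let $\mathcal B$ be the closed ball of radius $3\rho(v)$ about $\check\theta$, and let $\hat\theta$ be the mean of the probability measure

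$$\nu_0(d\vartheta)\propto1_{\mathcal B}(\vartheta)\,\varphi_v(y-\vartheta)\,\pi^v(d\vartheta).$$

If $\pi^v(\mathcal B)=0$, set $\hat\theta=\check\theta$. In all cases $|\hat\theta-\check\theta|\le3\rho(V')$.

*The event $G^c$.* With $z=(y-\theta)/\sigma$ we have $|\check\theta-\theta|^2\le\min(\Delta^2,\,2S|z|^2+8nS')$. Hence

$$|\hat\theta-\theta|^2\le25n\,w(S\vee S')+4|z|^21\{|z|^2>2n\}\,w(S).\tag{2.9}$$

By (2.5) and the independence of $z$ and $S$, the contribution of $G^c$ is negligible.

*The event $G$ with $V$ not simple.* Since $V'\le V$, the value $V'$ is not simple either, so $\hat\theta=\check\theta$. Also $R(S)>S\log^2n$. By (2.8) the loss is at most $B(S)\le(1+O(\epsilon))nU(\sigma^2)$.

*The event $G$ with $V$ simple.* This is contained in $G\cap\{R(S)\le2S\log^2n\}$, which does not involve $\beta$. On the latter event

$$\log(S/S')\le n^{-1/3},\qquad|\check\theta-\theta|\le\rho(S)\le\rho(V),$$

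and the loss is $O(w(S)\log^3n)$. The probability over $\beta$ that $V\ne V'$ is at most $n^{-1/6}$, so that possibility contributes a negligible amount.

Now condition on $\beta$ and on $V=v$, with $v$ simple. Put $F=G\cap\{V'=v\}$ and $\rho=\rho(v)$. For the analysis only, let $X=y+\sqrt{v-\sigma^2}\,\zeta$ with a new standard normal vector $\zeta$. Then $(\theta,X)$ follows exactly the model with prior $\pi^v$ and variance $v$. Let $\nu$ be its posterior given $X$ and $m$ the posterior mean, so that $\|m-\theta\|^2\le R(v)$. On $F$ the ball $\mathcal B$ contains $\theta$. Let $\bar m$ be the mean of $\nu$ conditioned on $\mathcal B$.

On $F$, any $\vartheta\notin\mathcal B$ satisfies $|\vartheta-\theta|>2\rho$ and $|\vartheta-\bar m|\le3|\vartheta-\theta|$. Since $m-\bar m=\int_{\mathcal B^c}(\vartheta-\bar m)\,d\nu$, we get

$$\|1_F(m-\bar m)\|^2\le9E\bigl[|\vartheta-\theta|^2;\,|\vartheta-\theta|>2\rho\bigr],$$

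where $\vartheta$ is an independent draw from $\nu$. The pairs $(\vartheta,X)$ and $(\theta,X)$ have the same law. Lemma 2, applied to both, and the bound $|\vartheta-\theta|\le\Delta$ show that $P(|\vartheta-\theta|>2\rho)\le2n^{-40}$. Also $E|\vartheta-\theta|^4=O(n^2w(v)^2)$. Thus $\|1_F(m-\bar m)\|^2=o(1)w(v)$.

Finally put $Z_\vartheta=\langle X-y,\vartheta-\hat\theta\rangle/v$. On $F$,

$$\bar m-\hat\theta=\frac{\int(\vartheta-\hat\theta)(e^{Z_\vartheta}-1)\,d\nu_0}{\int e^{Z_\vartheta}\,d\nu_0},$$

and the denominator is at least 1 by Jensen's inequality. We have $v-\sigma^2\le2\kappa v$ and $|\vartheta-\hat\theta|\le6\rho$ for $\vartheta\in\mathcal B$. So, given everything except $\zeta$, the variable $Z_\vartheta$ is centred normal with variance at most $72\kappa\log^3n$. Consequently

$$\|1_F(\bar m-\hat\theta)\|^2=O(\rho^2\kappa\log^3n)=o(1)w(v).$$

We conclude that $\|1_F(\hat\theta-\theta)\|^2\le(1+o(1))R(v)$. On $\{V=v\}$ we have $R(v)\le(1+o(1))R(\sigma^2)\le(1+o(1))nU(\sigma^2)$. Averaging over $V$ and $\beta$ proves (2.7). ∎

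REMARK. A weaker bound holds for every nonempty set $K$. Apply Lemma 5 with $w(s)=s$, and bound the loss of $\tilde\theta$ on $G^c$ as in (2.9). Since $\Psi(p)\le2p$, Lemma 1 gives, after renaming $\epsilon$ and for $n\ge n_0(\epsilon)$, one estimator with

$$J(\hat\theta,s)\le(2+\epsilon)J_0((1+\epsilon)s)+cs\,n^{-1}\log n\qquad\text{for all }s>0 .$$

## 3. Estimating $\sigma^2$

Shen [15] studied the estimation of the noise level under a bound on the covering complexity of the signal. The following theorem bounds the error directly by the minimax risk for $g$.

**THEOREM 2.** *For every $\epsilon>0$ there are $n_0$ and $c$, depending only on $\epsilon$, with the following property. If $n\ge n_0$ and $K\subset\mathbf R^n$ is star-shaped, then some estimator $\hat s$ satisfies*

$$M(\hat s,s)^{1/2}\le(1+\epsilon)U(s)+cs\sqrt{\log n/n}\qquad\text{for all }s>0 .$$

PROOF. For a finitely supported prior take $S'$ from Lemma 5. On $G$, both $S'$ and $\sigma^2$ lie in $[S-b(S),S]$. On $G^c$ we have $|S'-\sigma^2|\le S\vee S'$. Hence (2.5) with $w(s)=s^2$ gives

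$$E(S'-\sigma^2)^2\le E\{b(S)^2+n^{-2}S^2\}.$$

Apply (2.8) and Lemma 1, and rename $\epsilon$. ∎

REMARK. Over star-shaped classes, therefore, $\sigma^2$ can be estimated with vanishing relative error whenever $g$ can be estimated with risk $o(\sigma^2)$ for known variance. We do not claim that the logarithm is necessary.

## 4. Exact asymptotic results for ellipsoids and splines

Suppose that, in some orthonormal coordinates,

$$K=\Bigl\{\theta:\sum\omega_i\theta_i^2\le C\Bigr\},\qquad0=\omega_1\le\dots\le\omega_n<\infty,\quad\omega_n>0 .$$

The $\omega_i$ and $C>0$ may depend on $n$. For $W_C$ and distinct design points these are the coordinates of [7]. The minimax linear estimator is $A(s)y$, where $A(s)$ is diagonal with entries $a_i(s)=(1-\xi(s)\omega_i^{1/2})_+$ and

$$s\sum\omega_i^{1/2}a_i(s)=C\xi(s).\tag{4.1}$$

Fujioka [9, Theorem 1] solves this equation explicitly; his $\gamma_0$ is $\xi(s)^2$. We put $\xi(0)=0$. The minimax linear risk $J_L(s)=L(s)/n$ is given by

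$$L(s)=C\xi(s)^2+s\sum a_i(s)^2=s\operatorname{tr}A(s)=\sup_\tau\sum\frac{s\tau_i}{s+\tau_i},\tag{4.2}$$

where the supremum is over $\tau_i\ge0$ with $\sum\omega_i\tau_i\le C$ (see [9], [14], [16]). Define

$$s_*=\frac C{\sum\omega_i},\qquad\Lambda=\frac n{\operatorname{tr}A(s_*)},\qquad\lambda=\frac{\omega_n}{\sum\omega_i},\qquad\hat s=\frac{(\sum\omega_iy_i^2-C)_+}{\sum\omega_i}.$$

Roughly speaking, $s_*$ is the largest variance at which pure noise fits inside $K$, and $\hat s$ is the smallest variance compatible with the observed roughness.

**THEOREM 3.** *We have $1<\Lambda\le2$. If $\lambda\log n\to0$, then*

$$\inf_{\hat\theta}\ \sup_{s>0}\frac{J(\hat\theta,s)}{J_L(s)}=\Lambda+o(1),$$

*where the infimum is over all estimators not depending on $s$. The estimator $A(\hat s)y$ attains the right side.*

PROOF. Put $\ell(s)=L(s)/(ns)$, so that $\Lambda=1/\ell(s_*)$. By (4.2), $L$ is concave and nondecreasing, and $\ell<1$ is nonincreasing. The choice $\tau_i=s_*$ gives $\ell(s_*)\ge1/2$. By (4.1), $\xi$ is nondecreasing, $\xi(s)/s$ is nonincreasing, and $C\xi(s)^2\le ns^2/s_*$.

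Let $H_\tau(s)$ be the harmonic mean of the numbers $s+\tau_i$. The Cauchy–Schwarz inequality gives $H_\tau'\ge1$. Hence

$$\frac{s\ell(s)}{1-\ell(s)}=\sup_\tau\{H_\tau(s)-s\}$$

is nondecreasing. It follows that $1/\ell-1$ is subadditive, and so

$$\ell(u+s_*)\ge\ell(u)\ell(s_*)=\ell(u)/\Lambda .\tag{4.3}$$

*Lower bound.*If the supremum in the theorem is finite, then $E_{\theta,s}|\hat\theta(y)-y|^2=O(s)$ as $s\to0$, uniformly in $\theta\in K$. Integrate over $\theta$ in a ball contained in $K$ and apply Fatou's lemma. This shows that $\hat\theta(y)=y$ for almost every $y\in K$.

At $\theta=0$ and $s=(1-\epsilon)s_*$, Chebyshev's inequality gives $P(y\notin K)\le2\lambda/\epsilon^2\to0$. The risk there is at least $E[|y|^2;y\in K]=(1-o(1))ns$, while $L(s)\le ns_*/\Lambda$. Let $\epsilon\to0$.

*Upper bound.* Fix $\theta\in K$ and $s>0$. Put $x=1-\sum\omega_i\theta_i^2/C\in[0,1]$ and $u=(s-xs_*)_+$. Then $|\hat s-u|\le|Z|$, where

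$$Z=\frac{2\sqrt s\sum\omega_i\theta_iz_i+s\sum\omega_i(z_i^2-1)}{\sum\omega_i},\qquad EZ^2\le\lambda(4ss_*+2s^2).$$

Suppose first that $u\le\epsilon s_*$, with $\epsilon\le1/10$. Then $s\le(1+\epsilon)s_*$, so $ns\le(1+\epsilon)\Lambda L(s)$ and $E\hat s^2\le(2\epsilon+14\lambda)ss_*$. Therefore

$$\|A(\hat s)y-\theta\|\le\sqrt{ns}+\sqrt C\,\|\xi(\hat s)\|\le\sqrt{(1+\epsilon)\Lambda L(s)}\,\bigl(1+\sqrt{2\epsilon+14\lambda}\bigr).$$

Suppose next that $u>\epsilon s_*$, so that $s=u+xs_*$. Then

$$\|A(u)y-\theta\|^2\le(1-x)C\xi(u)^2+(u+xs_*)\sum a_i(u)^2 .$$

For fixed $u$ the right side is affine in $x$. At $x=0$ it equals $L(u)$. At $x=1$ it is at most $n(u+s_*)\ell(u)\le\Lambda L(u+s_*)$, by (4.3). Concavity of $L$ gives $\|A(u)y-\theta\|^2\le\Lambda L(s)$.

It remains to replace $u$ by $\hat s$. Here $s,s_*\le cu$, and the monotonicity properties of $\xi$ give $|\xi(\hat s)-\xi(u)|\le\xi(u)|Z|/u$. Hence

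$$\|(A(\hat s)-A(u))\theta\|^2\le C\xi(u)^2EZ^2/u^2\le c\lambda L(s).$$

By the normal and weighted chi-square tail bounds [11], $|Z|\le\eta u$ except with probability $n^{-4}$, where $\eta=c\sqrt{\lambda\log n}\to0$. Each $a_i$ is monotone with values in $[0,1]$. Thus

$$s\|(A(\hat s)-A(u))z\|^2\le ns\{\ell((1-\eta)u)-\ell((1+\eta)u)\}+O(s/n).$$

Since $L$ is nondecreasing, the difference in braces is at most $3\eta\ell(u)$, and this is at most $6\eta\ell(s)$ by (4.3). Also $L(s)\ge s$, because $\omega_1=0$. So the last display is $o(1)L(s)$, uniformly in $\theta$ and $s$. Letting $\epsilon\to0$ completes the proof. ∎

REMARK. If $\omega_n^{1/2}\sum\omega_i^{1/2}\le2\sum\omega_i$, then (4.1) gives $\xi(s_*)=\sum\omega_i^{1/2}/(2\sum\omega_i)$. This is the case $\nu_J=n$ of [9, Theorem 1], and it yields

$$\Lambda=\Bigl\{1-\frac{(\sum\omega_i^{1/2})^2}{2n\sum\omega_i}\Bigr\}^{-1}.\tag{4.4}$$

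For $\omega_2=\dots=\omega_n$ we get $\Lambda=2n/(n+1)$. Since $J_0\le J_L$, the factor 2 in Theorem 1 cannot be lowered, even for convex sets.

**THEOREM 4.** *For the class $W_C$ and the design $t_i=i/n$,*

$$\lim_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{s>0}\frac{J(\hat\theta,s)}{J_L(s)}=\Bigl\{1-\frac{\bar f^{\,2}}{72\sqrt3-96}\Bigr\}^{-1}=1.4277\ldots,$$

*where $\bar f$ is the mean over $[0,\pi/2]$ of $f(x)=4\sin^2x\,(1-\tfrac23\sin^2x)^{-1/2}$.*

PROOF. Let $Q$ be the $n\times(n-2)$ matrix of second differences. Let $T$ be the tridiagonal matrix of order $n-2$ with entries $-1,2,-1$. The roughness matrix of the natural cubic spline is $n^3Q(I-T/6)^{-1}Q^T$ (see [10, Section 2.1]), so $n^{-3}\omega_n\le48$.

The matrix $Q^TQ-T^2$ has rank 2, and the eigenvalues of $T$ are $4\sin^2\{k\pi/(2n-2)\}$, $1\le k\le n-2$. By interlacing,

$$n^{-1}\sum(n^{-3}\omega_i)^{1/2}\to\bar f=2.9326\ldots,\qquad n^{-4}\sum\omega_i\to\frac2\pi\int_0^{\pi/2}f^2=36\sqrt3-48 .$$

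Hence $\lambda=O(1/n)$. Since $\sqrt{48}\,\bar f<2(36\sqrt3-48)$, formula (4.4) holds for large $n$. Theorem 3 gives the result. ∎

REMARK. For these splines the full price is paid near $s_*$, which is of order $Cn^{-4}$. For fixed $C$ and $\sigma$ we have $q(\sigma^2)\to0$, and Theorem 1 recovers the known absence of asymptotic loss.
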